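\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Penalties induced by weight decay in linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which norms of a linear predictor can be induced by weight decay in a linear network. If weights may be shared up to sign, a norm can be induced exactly when, after rescaling, its unit ball is described by polynomial inequalities with rational coefficients. Three layers always suffice, and two do not. We also characterize the continuous quasi-norms that can be induced by sharing, with and without signs. Without sharing, the only attainable norms are latent group lasso norms, and the $l_{p,q}$ quasi-norm is attainable exactly when $2/p$ and $2/q$ are integers with $2/q\leq 2/p+1$. The last result closes a gap left by Dai, Karzand and Srebro.

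\vskip.2cm \noindent {\bf Keywords}: linear networks, representation cost, semialgebraic norms, weight decay, weight sharing
\end{abstract}

\section{Introduction}

A standard way to fit a coefficient vector $\beta\in\R^d$ to data is to solve
\begin{equation}\label{min1}
\min_{\beta}\big[\mathcal{L}(\beta)+\lambda J(\beta)\big],
\end{equation}
where $\mathcal{L}$ is an empirical risk and the penalty $J$, usually a power of a norm or a quasi-norm, reflects the structure expected of $\beta$. For neural networks the penalty is most often fixed to be weight decay, and what one chooses is the parametrization $\theta\mapsto\beta(\theta)$:
\begin{equation}\label{min2}
\min_{\theta}\big[\mathcal{L}(\beta(\theta))+\lambda\|\theta\|_2^2\big].
\end{equation}
Problem \eqref{min2} is problem \eqref{min1} with $J$ equal to the representation cost
\begin{equation}\label{cost}
R(\beta):=\min\{\|\theta\|_2^2:\ \beta(\theta)=\beta\}.
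\end{equation}
This correspondence raises two questions:

(i) given an architecture, what is its representation cost?

(ii) given a penalty, is there an architecture that induces it?

\noindent Question (i) has been answered for many linear architectures. Diagonal networks of depth $L$ induce the $l_{2/L}$ quasi-norm (\cite{Gr}, \cite{GLSS}, \cite{Ho}), and matrix factorization induces the nuclear norm (\cite{SRJ}). Full-size convolutions and group convolutions induce $l_{2/L}$ and Schatten quasi-norms of the Fourier transform (\cite{GLSS}, \cite{LGDK}). Two-layer networks with shorter filters are described in \cite{JRG} by a semidefinite program, a tensor formulation of linear networks is given in \cite{YKM}, and a general theory of representation costs is developed in \cite{OP}. Reparametrizations are also used to replace particular nonsmooth penalties by smooth ones (see, e.g., \cite{KMBR}, \cite{PP}, \cite{XYXT}).

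Question (ii) was posed for linear networks by Dai, Karzand and Srebro \cite{DKS}, who studied it for networks without shared weights. They showed that such networks induce the $k$-support norm, that they do not induce the elastic net, and that they induce $l_p$ if and only if $2/p$ is a positive integer. For the group quasi-norm $l_{p,q}$ they proved that $2/p$ and $2/q$ must be integers, and they constructed a network when, in addition, $2/q\leq 2/p+1$. These results leave the remaining pairs $(p,q)$ undecided, and they do not describe the whole class of attainable norms. They also do not apply to shared weights, although the convolutional examples show that sharing produces new penalties.

Here we answer question (ii) for all norms, with and without sharing, and for all continuous quasi-norms when sharing is allowed. We also decide the remaining cases of $l_{p,q}$. Without sharing there are, up to scale, only finitely many attainable norms in each dimension, and each is attained with two layers. With sharing up to sign, the only restriction is the one that follows from $\beta(\theta)$ being a polynomial with integer coefficients, and each attainable norm is attained with three layers. The penalties are realized exactly, by networks of finite width.

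Our construction first covers the unit ball of the penalty by small polynomial images of cubes. These maps contain Newton steps, which correct slightly infeasible parameters, and a damping factor, which absorbs the remaining error. We then replace each map by a trilinear one. Related questions on images of Euclidean balls have been studied in real algebraic geometry: \cite{FU} gives polynomial parametrizations of polytopes and other special families, and \cite{CF} characterizes the images under Nash maps, which need not be polynomial. Encoding polynomial problems in the maximizers of a cubic form is familiar from hardness proofs (see \cite{HL}). We need control of the error at all parameter values, including those that are not maximizers.

\textit{Notation.} The Euclidean norm of a vector, matrix or tensor is denoted by $\|\cdot\|_2$ and the operator norm of a matrix by $\|\cdot\|_\op$. The standard basis of $\R^d$ is $e_1,\ldots,e_d$. Absolute values of vectors and inequalities between vectors are understood coordinate-wise. The dual of a norm $N$ is $N^*$. A polynomial map is called rational if its coefficients lie in $\Q$, and $z^\alpha$ is the monomial with multi-index $\alpha$.

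\section{Linear networks with shared weights}

A linear network of depth $L$ with parameters $\theta\in\R^m$ computes
$$W_L(\theta)\cdots W_1(\theta)\,x=\langle\beta(\theta),x\rangle,\quad x\in\R^d,$$
where $W_l(\theta)\in\R^{n_l\times n_{l-1}}$, $n_0=d$ and $n_L=1$. The architecture prescribes every entry of every matrix to be $0$, $\theta_j$ or $-\theta_j$ for some $j$. We distinguish three classes of architectures:
\begin{itemize}
\item \emph{signed sharing}: there is no further restriction;
\item \emph{plain sharing}: the entries $-\theta_j$ do not occur;
\item \emph{no sharing}: in addition, every $\theta_j$ occurs in only one entry.
\end{itemize}
Convolutional networks have plain sharing. Signed sharing appears in hashed networks \cite{CWTWC} and in the parametrization $\beta_i=u_i^2-v_i^2$ of \cite{W}. In the signed networks that we construct, minus signs occur only in the first layer, so they are networks with plain sharing applied to $(x,-x)$. The cost \eqref{cost} counts each parameter once, however often it is used.

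Throughout, a \emph{quasi-norm} is a continuous function $N:\R^d\to[0,\infty)$ that vanishes only at $0$ and satisfies $N(t\beta)=|t|N(\beta)$ for $t\in\R$. A network of depth $L$ \emph{induces} $N$ if
$$R(\beta)=cN(\beta)^{2/L},\quad\beta\in\R^d,$$
for some $c>0$. Since $R(t\beta)=t^{2/L}R(\beta)$ for $t>0$, this is the same as requiring $R$ to be a strictly increasing function of $N$.

A set is \emph{$\Q$-semialgebraic} if it is a finite Boolean combination of sets $\{P>0\}$ with rational polynomials $P$. By the Tarski--Seidenberg theorem (\cite{BCR}, Chapter 5), projections of such sets are again $\Q$-semialgebraic.

\begin{definition}
A quasi-norm $N$ is \emph{definable} if $\{N\leq c\}$ is $\Q$-semialgebraic for some $c>0$. It is \emph{dominated} if for every $\beta$ there is $\bar\beta\geq|\beta|$ with $N(\bar\beta)\leq N(\beta)$.
\end{definition}

Finally, for a family $\mathcal{G}$ of sets covering $\{1,\ldots,d\}$, the latent group lasso norm of \cite{JOV}, with unit weights, is
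$$\|\beta\|_{\mathcal{G}}:=\min\Big\{\sum_{G\in\mathcal{G}}\|v_G\|_2:\ \beta=\sum_{G\in\mathcal{G}}v_G,\ \operatorname{supp}v_G\subset G\Big\},$$
and for $p,q\in(0,\infty)$ the group quasi-norm is
$$\|\beta\|_{p,q}:=\Big(\sum_{G\in\mathcal{G}}\Big(\sum_{i\in G}|\beta_i|^q\Big)^{p/q}\Big)^{1/p}.$$

\section{Main results}

The first theorem describes the norms attainable with signed sharing and the depth that they require.

\begin{theorem}\label{main}
For a norm $N$ on $\R^d$ the following are equivalent:
\begin{itemize}
\item[(a)] $N$ is induced by a network with signed sharing;
\item[(b)] $N$ is induced by a network of depth three with signed sharing, in which no parameter is used in two different layers;
\item[(c)] $N$ is definable.
\end{itemize}
A network of depth two with signed sharing can induce $N$ if and only if
\begin{equation}\label{two}
N^*(g)=c\,\Big\|\sum_{i=1}^dg_iM_i\Big\|_\op,\quad g\in\R^d,
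\end{equation}
for some $c>0$ and some symmetric integer matrices $M_1,\ldots,M_d$.
\end{theorem}

The second theorem drops convexity and also treats plain sharing.

\begin{theorem}\label{quasi}
A quasi-norm on $\R^d$ is induced by a network with signed sharing if and only if it is definable. It is induced by a network with plain sharing if and only if it is definable and dominated.
\end{theorem}

Thus, plain sharing is enough for the homogeneous elastic net $\|\beta\|_1+a\|\beta\|_2$ with algebraic $a>0$, for the sorted $l_1$ norm and the fused lasso with positive algebraic weights, and for $\|\cdot\|_{p,q}$ with rational $p,q$ and arbitrary overlapping groups. For the $l_p$ family we get the following.

\begin{corollary}\label{lp}
Let $d\geq2$ and $0<p\leq\infty$. With either kind of sharing, $l_p$ can be induced if and only if $p$ is rational or infinite. For rational $p\in(1,2)$, the least depth of a network with signed sharing that induces $l_p$ is three.
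\end{corollary}

The last theorem shows how little is attainable without sharing.

\begin{theorem}\label{none}
Consider networks with no sharing, of arbitrary depth and width.
\begin{itemize}
\item[(a)] A norm can be induced if and only if it is a positive multiple of some $\|\cdot\|_{\mathcal{G}}$, and in that case depth two suffices.
\item[(b)] Let $\mathcal{G}$ be a partition into at least two groups, not all of them singletons. Then $\|\cdot\|_{p,q}$ can be induced if and only if $2/p$ and $2/q$ are integers and $2/q\leq2/p+1$.
\end{itemize}
\end{theorem}

In part (b) the new statement is the necessity of $2/q\leq 2/p+1$. The rest of (b) is due to \cite{DKS}, and we include a short proof of it for completeness.

\section{Proofs}

The proofs are arranged in the following way:
\begin{itemize}
\item Subsection 4.1 describes the cost of a network with no sharing in terms of random paths and proves Theorem \ref{none};
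\item Subsection 4.2 passes from networks to homogeneous polynomial maps, proves the necessary conditions and treats depth two;
\item Subsection 4.3 covers the unit ball by local polynomial maps and proves Theorem \ref{quasi};
\item Subsection 4.4 replaces polynomials by trilinear forms;
\item the results of Subsections 4.2--4.4 then give Theorem \ref{main} and Corollary \ref{lp}.
\end{itemize}

\subsection{Networks with no sharing}

We view the network as a layered directed graph whose edges are the nonzero entries of the architecture. Layer $0$ consists of the inputs and layer $L$ of the output $o$. Assume that the network induces a quasi-norm $N$, so that every input is connected to $o$. We delete the hidden units that lie on no path from an input to $o$, which does not change $R$.

Let $\pi=(\pi_0,\ldots,\pi_{L-1})$ be probability vectors on the layers $0,\ldots,L-1$, and draw the units $V_l\sim\pi_l$ independently. Put
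$$s_i(\pi):=\mathbb{P}\big(V_0=i\text{ and }(V_0,\ldots,V_{L-1},o)\text{ is a path}\big).$$

\begin{lemma}\label{paths}
We have $R(\beta)\leq L$ if and only if there is $\pi$ such that $\beta_i^2\leq s_i(\pi)$ for all $i$.
\end{lemma}

\begin{proof}
By the AM--GM inequality and rescaling of the layers, $R(\beta)\leq L$ if and only if $\beta$ has a representation with $\|W_l\|_2\leq1$ for all $l$. Given such a representation with edge weights $w_{vu}$, define $a_o=1$ and $a_v=\sum_{v\to u}w_{vu}a_u$. Then $a_i=\beta_i$ for every input $i$. Choose probability vectors with $\pi_l(v)\geq\sum_{v\to u}w_{vu}^2$. The Cauchy--Schwarz inequality gives $a_v^2\leq\pi_l(v)\sum_{v\to u}a_u^2$, and iterating we get $\beta_i^2\leq s_i(\pi)$.

Conversely, given $\pi$, define $s_o=1$ and $s_v=\pi_l(v)\sum_{v\to u}s_u$. On the inputs this agrees with $s_i(\pi)$. Take
$$w_{vu}=\Big(\pi_l(v)s_u\Big/\sum_{v\to u'}s_{u'}\Big)^{1/2},$$
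with $0/0=0$. Then $\|W_l\|_2\leq1$ and $a_v=\sqrt{s_v}$. Multiplying the weights that leave each input by a suitable number from $[-1,1]$, we obtain any $\beta$ with $\beta_i^2\leq s_i(\pi)$.
\end{proof}

In particular, $R(e_i)=L$ for all $i$. We normalize $N$ by $N(e_i)=1$, so that $\{N\leq1\}=\{R\leq L\}$. For inputs $i\neq j$ let $h(i,j)$ be the first layer that contains a unit reachable from both. This is the notion of mixing depth from \cite{DKS}.

\begin{lemma}\label{mixing}
For $i\neq j$ we have $N(e_i+e_j)=2^{h(i,j)/2}$.
\end{lemma}

\begin{proof}
Write $h=h(i,j)$. In each of the layers $0,\ldots,h-1$, the units reachable from $i$ and those reachable from $j$ form disjoint sets. Hence $s_i(\pi)s_j(\pi)\leq4^{-h}$ for every $\pi$. Now take paths from $i$ and $j$ to $o$ that coincide from layer $h$ on, and let $\pi_l$ be uniform on their units in layer $l$. Then $s_i(\pi)=s_j(\pi)=2^{-h}$. The claim follows from Lemma \ref{paths}.
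\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{none}}]
(a) For each unit $u$ of layer $1$ let $G_u$ be the set of inputs joined to it, and let $\mathcal{G}=\{G_u\}$. Using one path from $u$ to $o$ we see that $\{R\leq L\}$ contains all Euclidean unit vectors supported in $G_u$. If $N$ is a norm, it follows that $N\leq\|\cdot\|_{\mathcal{G}}$. Conversely, if $\|W_l\|_2\leq1$ for all $l$, then $\beta=\sum_ua_uw_u$, where $w_u$ are the rows of $W_1$ and $\sum_ua_u^2\leq1$. So $\|\beta\|_{\mathcal{G}}\leq\sum_u|a_u|\|w_u\|_2\leq1$, and $N=\|\cdot\|_{\mathcal{G}}$. On the other hand, for any $\mathcal{G}$, the network of depth two with one hidden unit for each group has $R=2\|\cdot\|_{\mathcal{G}}$ by the AM--GM inequality.

(b) Put $a=2/p$ and $b=2/q$, and suppose that a network induces $\|\cdot\|_{p,q}$. Let the inputs $1$ and $2$ lie in one group and the input $3$ in another. By Lemma \ref{mixing}, $a=h(1,3)$ and $b=h(1,2)$ are positive integers. Assume that $b\geq a+2$, so that $L\geq a+2$.

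For $t\in(0,1)$, a vector supported on $\{1,2,3\}$ with $\beta_1^2=\beta_2^2=2^{-b}t^a$ and $\beta_3^2=(1-t)^a$ has $\|\beta\|_{p,q}=1$. Lemma \ref{paths} gives $\pi$, depending on $t$, with
\begin{equation}\label{three}
s_1(\pi),\,s_2(\pi)\geq2^{-b}t^a\quad\text{and}\quad s_3(\pi)\geq1-at.
\end{equation}
Let $n$ be the largest width, and for $1\leq l\leq a+1$ choose a unit $m_l$ with $\pi_l(m_l)\geq1/n$. For $0\leq l\leq a$ let $D_l$ be the set of units of layer $l$ that have no edge to $m_{l+1}$. If $V_l\in D_l$ and $V_{l+1}=m_{l+1}$, then the random units do not form a path. By \eqref{three} this event has probability at most $at$, so
$$\pi_l(D_l)\leq ant.$$
For small $t$ this implies $m_l\notin D_l$ for $1\leq l\leq a$, so $m_1,\ldots,m_{a+1}$ is a path. Suppose that $m_{a+1}$ is not reachable from some $i\in\{1,2\}$. Then no $m_l$ is reachable from $i$, and every path from $i$ passes through all of $D_0,\ldots,D_a$. Hence $s_i(\pi)\leq(ant)^{a+1}$, which contradicts \eqref{three} for small $t$. Therefore $m_{a+1}$ is reachable from both $1$ and $2$, and $b=h(1,2)\leq a+1$, contrary to the assumption.

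For sufficiency, note that $\|\beta\|_{p,q}\leq1$ if and only if
\begin{equation}\label{pqball}
\beta_i^2\leq\lambda_G^a\mu_i^b,\quad i\in G\in\mathcal{G},
\end{equation}
where $\lambda$ is some probability vector on $\mathcal{G}$ and $\mu$ restricts to a probability vector on each group. We use that a coordinate-wise product of $j$ probability vectors is at most the $j$-th power of their average, with equality when they coincide. We also use that every probability vector on the inputs has the form $\lambda_G'\mu_i'$.

The network of depth $a$ that joins each group to the output by its own chain of $a-1$ hidden units has $s_i=\pi_0(i)\pi_1(G)\cdots\pi_{a-1}(G)$. It therefore yields \eqref{pqball} for the pair $(a,1)$. The network of depth two with one hidden unit for each choice of one input from every group has $s_i=\pi_0(i)\mu_i$, where the marginals $\mu$ of $\pi_1$ are arbitrary. It yields the pair $(1,2)$. Adding a diagonal layer in front of a network multiplies $s_i$ by an arbitrary $\lambda_G'\mu_i'$, and so turns $(a,b)$ into $(a+1,b+1)$. In this way we reach all pairs with $b\leq a+1$.
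\end{proof}

\subsection{Homogeneous polynomial maps}

\begin{lemma}\label{real}
Let $N$ be a quasi-norm and let $\phi:\R^m\to\R^d$ be a rational polynomial map, homogeneous of degree $L\geq2$, that maps a closed Euclidean ball centered at $0$ onto $\{N\leq1\}$. Then $N$ is induced by a network of depth $L$ with signed sharing. If the coefficients of $\phi$ are nonnegative, the sharing can be taken plain. If $\phi$ is $L$-linear, no parameter needs to be used in two different layers.
\end{lemma}

\begin{proof}
Choose a positive integer $A$ such that $A\phi$ has integer coefficients. For every term $c\,\theta_{j_1}\cdots\theta_{j_L}$ of $A\phi_i$, join the input $i$ to the output by $|c|$ paths, each with its own hidden units. Give the edges of each path the weights $\operatorname{sign}(c)\theta_{j_1},\theta_{j_2},\ldots,\theta_{j_L}$. In the $L$-linear case, put the variable from the $l$-th argument in layer $l$. Then $\beta(\theta)=A\phi(\theta)$. If the ball has radius $r$, homogeneity gives $R(\beta)=r^2(N(\beta)/A)^{2/L}$.
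\end{proof}

\begin{lemma}\label{nec}
A quasi-norm induced with signed sharing is definable. A quasi-norm induced with plain sharing is also dominated.
\end{lemma}

\begin{proof}
The set $\{R\leq1\}$ is the image of the Euclidean unit ball under a polynomial map with integer coefficients, so it is $\Q$-semialgebraic. With plain sharing the coefficients are nonnegative. If $\theta$ attains the minimum in \eqref{cost}, then $\bar\beta=\beta(|\theta|)$ satisfies $\bar\beta\geq|\beta|$ and $R(\bar\beta)\leq R(\beta)$.
\end{proof}

The next lemma is a general form of the known connection between two-layer networks and semidefinite programming (cf.\ \cite{JRG}, \cite{SRJ}).

\begin{lemma}\label{depthtwo}
A norm $N$ is induced by a network of depth two with signed sharing if and only if \eqref{two} holds.
\end{lemma}

\begin{proof}
At depth two we have $\beta_i(\theta)=\theta^\top M_i\theta/2$ with symmetric integer matrices $M_i$. The support function of $\{R\leq1\}$ is $\max\{0,\lambda_{\max}(\sum_i g_iM_i)\}/2$. It is proportional to $N^*$ and hence even in $g$, which gives \eqref{two}.

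Conversely, rescale $N$ so that \eqref{two} holds with $c=1$. Then $\{N\leq1\}$ is the convex hull of the vectors $(u^\top M_iv)_{i\leq d}$ with unit $u$ and $v$. By Carath\'eodory's theorem, the bilinear map $\phi_i=\sum_{j=0}^du_j^\top M_iv_j$ sends the ball of radius $\sqrt2$ onto this set. Now apply Lemma \ref{real}.
\end{proof}

\subsection{Local polynomial parametrizations}

In this subsection $N$ is a definable quasi-norm, scaled so that $K:=\{N\leq1\}$ is $\Q$-semialgebraic. A continuous semialgebraic function on a closed ball is H\"older continuous, by the {\L}ojasiewicz inequality (\cite{BCR}, Corollary 2.6.7). So there is $\gamma\in(0,1]$ such that on every bounded set
\begin{equation}\label{holder}
|N(\beta)-N(\beta')|\leq C\|\beta-\beta'\|_2^\gamma,
\end{equation}
with $C$ depending on the set.

\begin{lemma}\label{local}
Let $S\subset K$ be compact and $\Q$-semialgebraic. There is a family, indexed by $y$, of rational polynomial maps $\Psi_y:\R^{n_y}\to\R^d$ and points $z_y\in\R^{n_y}$ with the following properties:
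\begin{itemize}
\item[(a)] $\Psi_y(z)\in K$ for all $z$ near $z_y$. If $S\subset[0,\infty)^d$, then also $\Psi_y(z)\geq0$ near $z_y$.
\item[(b)] Each coordinate of $\Psi_y$ is either zero or of the form $z^\alpha E(z)$, where $E$ is a rational polynomial with $E(z_y)\neq0$ and $z^\alpha$ involves only coordinates that vanish at $z_y$.
\item[(c)] For every choice of neighborhoods $U_y$ of the points $z_y$, finitely many of the sets $\Psi_y(U_y)$ cover $S$.
\end{itemize}
\end{lemma}

The proof is given in the Appendix. For Theorem \ref{quasi} we use the following consequence.

\begin{corollary}\label{cubes}
For $S$ as above, there are finitely many rational polynomial maps $\Phi:[0,1]^n\to K$, with $n$ depending on $\Phi$, such that the sets $\Phi([0,1/2]^n)$ cover $S$. If $S\subset[0,\infty)^d$, then every nonzero coordinate of every $\Phi$ is a monomial times a rational polynomial that is strictly positive on $[0,1]^n$.
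\end{corollary}

\begin{proof}
For each $y$ take a small rational $\delta>0$ and a rational point $z_0$ with $\|z_0-z_y\|_\infty<\delta/2$ that vanishes in every coordinate where $z_y$ does. Consider the $2^n$ maps
$$\Phi(t)=\Psi_y\big(z_0+\delta(\pm t_1,\ldots,\pm t_n)\big).$$
For small $\delta$ they send $[0,1]^n$ into $K$, and by (b) each nonzero coordinate is a monomial times a polynomial with no zeros on the cube. If $S\subset[0,\infty)^d$, this polynomial is positive by (a). It remains to apply (c) with $U_y=z_0+[-\delta/2,\delta/2]^n$.
\end{proof}

The next lemma allows us to add up finitely many maps even when $K$ is not convex.

\begin{lemma}\label{glue}
For all sufficiently large $k$ we have $\sum_j\lambda_j^kx_j\in K$ whenever $\lambda$ is a probability vector and all $x_j\in K$.
\end{lemma}

\begin{proof}
Let $\lambda_1$ be the largest entry, so that $\lambda_j\leq1/2$ for $j\geq2$. We apply \eqref{holder} on the convex hull of $K$. For $k\gamma\geq1$ and a constant $C$ that depends only on $N$,
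$$N\Big(\sum_j\lambda_j^kx_j\Big)\leq\lambda_1^k+C\Big(\sum_{j\geq2}\lambda_j^k\Big)^\gamma\leq\lambda_1+C2^{1-k\gamma}\sum_{j\geq2}\lambda_j.$$
The right side is at most $1$ when $k$ is large.
\end{proof}

We will also use P\'olya's theorem (\cite{HLP}, Theorem 56): if a homogeneous polynomial $P(s)$ is strictly positive on the simplex $\{s\geq0,\ \sum_js_j=1\}$, then $(\sum_js_j)^kP(s)$ has positive coefficients for all sufficiently large $k$.

\begin{proof}[\textbf{Proof of Theorem \ref{quasi}}]
The conditions are necessary by Lemma \ref{nec}. For sufficiency it is enough to find finitely many maps $F_j$ from Euclidean unit spheres into $K$, whose images cover $K$, with the following property: for all large $k$, $F_j$ is the restriction of a rational polynomial map $\phi_j$ that is homogeneous of degree $2k$. For plain sharing, $\phi_j$ must also have nonnegative coefficients. Indeed, Lemma \ref{glue} with $\lambda_j=\|\theta_j\|_2^2$ then shows that $\sum_j\phi_j(\theta_j)$ maps the unit ball onto $K$, and Lemma \ref{real} applies.

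For a vector $w$ indexed by $b\in\{0,1\}^n$ define $t(w)=\sum_bw_b^2\,b$. This map sends the sphere $\|w\|_2^2=r$ onto $[0,r]^n$.

\emph{Signed sharing.} Apply Corollary \ref{cubes} with $S=K$ and, for each $\Phi$, put $F(w)=\Phi(t(w))$. All monomials of $F$ have even degree. Multiplying them by powers of $\|w\|_2^2$ makes $F$ homogeneous of any large even degree without changing it on the unit sphere.

\emph{Plain sharing.} Consider the quasi-norm
$$\widetilde N(x,x')=\max\{N(x+x'),N(x-x')\}$$
on $\R^{2d}$, and let $S=\{(x,x')\geq0:\widetilde N(x,x')\leq1\}$. As $N$ is dominated, every $\beta\in K$ equals $x-x'$ for a point of $S$, namely $x=(\bar\beta+\beta)/2$ and $x'=(\bar\beta-\beta)/2$. Apply Corollary \ref{cubes} to $\widetilde N$ and $S$, and fix one of the resulting maps $(\Phi,\Phi')$. Then $\Phi(t)\pm\Phi'(t)\in K$ on $[0,1]^n$.

We produce the minus sign from two additional scalar parameters $u$ and $v$. On the sphere $u^2+v^2+\|w\|_2^2=1$, the quantity $\rho:=1-16u^2v^2$ lies in $[-3,1]$. Fix an integer $j\geq1/\gamma$. Let $g(\rho)$ be the Taylor polynomial of $(1-\rho)^{-1/2}$ of degree $2j-1$ at $0$, plus an integer multiple of $\rho^{2j}$ large enough to make $g$ positive on $[-3,1]$. Then
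$$|4uv\,g(\rho)|=\sqrt{1-\rho}\;g(\rho)=1+O(\rho^{2j})$$
uniformly on the sphere. By \eqref{holder}, there is an integer $A$ such that
$$N\big(\Phi(t(w))+4uv\,g(\rho)\Phi'(t(w))\big)\leq1+A\rho^2.$$
Since $0<(1-\rho^2/10)^{10A}\leq e^{-A\rho^2}$, the map
$$F(u,v,w):=(1-\rho^2/10)^{10A}\big[\Phi(t(w))+4uv\,g(\rho)\Phi'(t(w))\big]$$
sends the sphere into $K$. For $u=-v=1/2$ we have $\rho=0$ and $F=\Phi(t)-\Phi'(t)$, where $t\in[0,1/2]^n$ is arbitrary. So the images of the maps $F$ cover $K$.

Each coordinate of $F$ is a sum of at most two terms. Each term is $t(w)^\alpha$ or $uv\,t(w)^\alpha$, multiplied by a rational polynomial in the squares $s=(u^2,v^2,(w_b^2)_b)$ that is strictly positive on the simplex. The first factor is homogeneous of even degree and has nonnegative coefficients. We homogenize the second factor using $\sum_js_j=1$ and apply P\'olya's theorem. This gives the required homogeneous map with nonnegative coefficients in every sufficiently large even degree.
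\end{proof}

\subsection{Trilinear forms}

Fix $n,k\geq1$. All constants in this subsection, up to the proof of Theorem \ref{main}, depend only on $n$ and $k$. Let $\mathcal{P}$ be the space of real polynomials of degree at most $k$ in $z_1,\ldots,z_n$. For $P\in\mathcal{P}$ let $[P]$ be the sum of the absolute values of its coefficients, excluding the constant term.

\begin{proposition}\label{sim}
There are $m$, $C$ and a linear map $P\mapsto T_P$ from $\mathcal{P}$ to the trilinear forms on $(\R^m)^3$, taking rational polynomials to rational forms, with the following properties. Let $\mathcal{B}$ be the product of the three unit balls, $\tau_0:=T_1$ and $\tau:=(T_{z_1},\ldots,T_{z_n})$. Then:
\begin{itemize}
\item[(a)] $|\tau_0(\theta)|\leq1$ and $\tau(\theta)\in[-1,1]^n$ for all $\theta\in\mathcal{B}$;
\item[(b)] for each $z\in[-1,1]^n$ there is $\theta\in\mathcal{B}$ such that $T_P(\theta)=P(z)$ for all $P\in\mathcal{P}$;
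\item[(c)] for all $P\in\mathcal{P}$ and $\theta\in\mathcal{B}$,
$$\big|T_P(\theta)-\tau_0(\theta)P(\tau(\theta))\big|\leq C[P]\big(1-\tau_0(\theta)\big).$$
\end{itemize}
\end{proposition}

The error in (c) is linear in $1-\tau_0$. For nearly constant polynomials it can therefore be absorbed by the shrinkage coming from the factor $\tau_0$.

Let $H$ be the Euclidean space with coordinates indexed by $\{-1,1\}^n$. We identify $H^{\otimes2k}$ with the space of matrices acting on $H^{\otimes k}$. Let $\mathcal{V}\subset H^{\otimes2k}$ be the subspace of tensors invariant under all permutations of the $2k$ factors. Its elements are symmetric matrices, and by polarization it is spanned by the tensors
$$\Pi_a:=a^{\otimes2k}=a^{\otimes k}(a^{\otimes k})^\top,\quad a\in H.$$
We first locate the approximate maximizers of $\tr(XYZ)$ on $\mathcal{V}$. The transposition argument below is the swap test used for testing product states (see \cite{HM}).

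\begin{lemma}\label{stab}
Let $X,Y,Z\in\mathcal{V}$ have Euclidean norms at most $1$, and let $\eta:=1-\tr(XYZ)$ be sufficiently small. Then there are a unit vector $w\in H$ and signs with $\epsilon_1\epsilon_2\epsilon_3=1$ such that
$$\|X-\epsilon_1\Pi_w\|_2+\|Y-\epsilon_2\Pi_w\|_2+\|Z-\epsilon_3\Pi_w\|_2=O(\sqrt\eta).$$
\end{lemma}

\begin{proof}
We have $1-\eta\leq\|X\|_\op\|Y\|_2\|Z\|_2$. So all three Euclidean norms are at least $1-\eta$, and $X$ has a unit eigenvector $h$ whose eigenvalue has modulus at least $1-\eta$. Hence $\|X\mp h\otimes h\|_2^2\leq2\eta$ for one of the signs. Let $\sigma$ exchange the tensor factors $1$ and $k+1$. Since $\sigma X=X$, we get $\|\sigma(h\otimes h)-h\otimes h\|_2^2\leq8\eta$. Let $h=\sum_js_jw_j\otimes h_j$ be the singular value decomposition in $H\otimes H^{\otimes(k-1)}$, with $s_1$ the largest singular value. Then
$$1-4\eta\leq\langle\sigma(h\otimes h),h\otimes h\rangle=\sum_js_j^4\leq s_1^2.$$
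Put $w=w_1$, and let $E_j$ project the $j$-th tensor factor onto the line spanned by $w$. The last display gives $\|X-E_1X\|_2=O(\sqrt\eta)$. By the symmetry of $X$, the same holds for every $E_j$. Thus $X$ is within $O(\sqrt\eta)$ of $E_1\cdots E_{2k}X$, which is a multiple of $\Pi_w$. Comparing norms, $X=\epsilon_1\Pi_w+O(\sqrt\eta)$.

Next, $\langle XY,Z\rangle=1-\eta$ and $\|XY\|_2\leq1$, so $\|Z-XY\|_2^2\leq2\eta$. It follows that $(I-\Pi_w)Z=O(\sqrt\eta)$. As $Z$ is symmetric, $Z=\Pi_wZ\Pi_w+O(\sqrt\eta)$. The matrix $\Pi_wZ\Pi_w$ is a multiple of $\Pi_w$, so $Z=\epsilon_3\Pi_w+O(\sqrt\eta)$. The same argument applies to $Y$. Finally, $\tr(XYZ)=\epsilon_1\epsilon_2\epsilon_3+O(\sqrt\eta)$ determines the product of the signs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sim}]
For $P\in\mathcal{P}$ write Taylor's formula as
$$P(v)=\ell_z(v)+(v-z)^\top G(z,v)(v-z),$$
where
$$\ell_z(v)=P(z)+\nabla P(z)^\top(v-z),\qquad G(z,v)=\int_0^1(1-s)\nabla^2P(z+s(v-z))\,ds.$$
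Define a polynomial in three vector variables by
$$Q_P(u,u',u''):=P(u)-(u-u')^\top G(u',u)(u''-u')-(u-u'')^\top G(u'',u)(u'-u'').$$
It has degree at most $k$, depends linearly on $P$, and is rational when $P$ is. Substitution gives
\begin{equation}\label{diag}
Q_P(z,v,v)=P(z),\qquad Q_P(v,z,v)=Q_P(v,v,z)=\ell_z(v).
\end{equation}

Let $A_i$ be the diagonal matrix on $H$ whose entry at $b\in\{-1,1\}^n$ is $b_i$. For a monomial $z^\alpha=z_{i_1}\cdots z_{i_j}$ with $i_1\leq\cdots\leq i_j$ and $j\leq k$, consider the orthogonal matrix
$$A^\alpha:=A_{i_1}\otimes\cdots\otimes A_{i_j}\otimes I\otimes\cdots\otimes I$$
on $H^{\otimes k}$. If $Q_P=\sum q_{\alpha,\alpha',\alpha''}\,u^\alpha(u')^{\alpha'}(u'')^{\alpha''}$, put
$$T_P(X,Y,Z):=\sum q_{\alpha,\alpha',\alpha''}\tr\big(XA^\alpha YA^{\alpha'}ZA^{\alpha''}\big),\quad X,Y,Z\in\mathcal{V}.$$
We extend $T_P$ to $\R^m=H^{\otimes2k}$ by first projecting each argument orthogonally onto $\mathcal{V}$. This projection is an average of permutations, so it is rational and does not increase norms. It is therefore enough to consider arguments from $\mathcal{V}$.

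We have $\tau_0=\tr(XYZ)$ and $\tau_i=\tr(X(A_i\otimes I\otimes\cdots\otimes I)YZ)$, which proves (a).

For $a,b\in H$ with $\langle a,b\rangle\neq0$ let $z(a,b)\in\R^n$ have the coordinates $a^\top A_ib/\langle a,b\rangle$. Then $z(a,b)=z(b,a)$ and $(a^{\otimes k})^\top A^\alpha b^{\otimes k}=\langle a,b\rangle^kz(a,b)^\alpha$. Therefore, whenever the three inner products are nonzero,
\begin{equation}\label{rankone}
T_P(\Pi_a,\Pi_b,\Pi_c)=\big(\langle a,b\rangle\langle b,c\rangle\langle c,a\rangle\big)^k\,Q_P\big(z(a,b),z(b,c),z(c,a)\big).
\end{equation}
For a unit vector $w$ put $\theta_w=(\Pi_w,\Pi_w,\Pi_w)$ and $z=z(w,w)=\sum_bw_b^2\,b$. By \eqref{diag} and \eqref{rankone}, $T_P(\theta_w)=P(z)$. Every point of $[-1,1]^n$ arises as such a $z$, which proves (b).

Now apply \eqref{diag} and \eqref{rankone} to $P-\ell_z$, which vanishes at $z$ together with its gradient. We find that $T_{P-\ell_z}$ vanishes whenever two of its arguments equal $\Pi_w$ and the remaining one is $\Pi_a$ with $\langle a,w\rangle\neq0$. By continuity and linearity, the remaining argument may be any element of $\mathcal{V}$. So the expansion of $T_{P-\ell_z}$ around $\theta_w$ has no constant or linear terms. The coefficients of $P-\ell_z$ are $O([P])$, and we conclude that
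\begin{equation}\label{second}
|T_P(\theta)-T_{\ell_z}(\theta)|=O\big([P]\,\|\theta-\theta_w\|_2^2\big),\quad\theta\in\mathcal{B}.
\end{equation}

We turn to (c). Both sides are unchanged when a constant is added to $P$, and both scale linearly with $P$. So we may assume that $P(0)=0$ and $[P]\leq1$. Put $\eta=1-\tau_0(\theta)$. The left side of (c) is bounded, so only small $\eta$ needs to be considered. Changing the signs of two arguments does not change the value of any trilinear form. By Lemma \ref{stab} we may thus assume that $\|\theta-\theta_w\|_2=O(\sqrt\eta)$, and then $\|\tau(\theta)-z\|_2=O(\sqrt\eta)$. By linearity, $T_{\ell_z}(\theta)=\ell_z(\tau(\theta))-\eta\,\ell_z(0)$. Together with \eqref{second} and Taylor's formula, this gives
$$T_P(\theta)=\ell_z(\tau(\theta))+O(\eta)=P(\tau(\theta))+O(\eta)=\tau_0(\theta)P(\tau(\theta))+O(\eta),$$
as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
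The statement on depth two is Lemma \ref{depthtwo}. Clearly (b) implies (a), and (a) implies (c) by Lemma \ref{nec}. Assume (c), scale $N$ so that $K=\{N\leq1\}$ is $\Q$-semialgebraic, and apply Lemma \ref{local} with $S=K$.

Fix $y$. Let $n=n_y$, let $k\geq1$ bound the degree of $\Psi_y$, and let $C$ be the corresponding constant from Proposition \ref{sim}. For a rational $\delta>0$ and a rational point $z_0$ with $\|z_0-z_y\|_\infty<\delta$ define
$$\Phi(z):=\Psi_y(z_0+\delta z),\qquad U_y:=z_0+[-\delta,\delta]^n.$$
Then $U_y$ is a neighborhood of $z_y$. As $\delta\to0$ we have $[\Phi_i]=O(\delta)$, while $n$, $k$ and $C$ stay fixed. So we can choose $\delta$ such that
$$\Phi([-1,1]^n)\subset K\quad\text{and}\quad C\sum_{i=1}^d[\Phi_i]N(e_i)\leq1.$$
Consider the rational trilinear map $T_y:=(T_{\Phi_1},\ldots,T_{\Phi_d})$. If $\theta\in\mathcal{B}$ and $\tau_0(\theta)\geq0$, then parts (a) and (c) of Proposition \ref{sim} and the triangle inequality give
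$$N(T_y(\theta))\leq\tau_0(\theta)N\big(\Phi(\tau(\theta))\big)+1-\tau_0(\theta)\leq1.$$
If $\tau_0(\theta)<0$, we change the sign of one argument and reach the same conclusion. By trilinearity,
$$N(T_y(X,Y,Z))\leq\|X\|_2\|Y\|_2\|Z\|_2\quad\text{for all }X,Y,Z.$$
Moreover, $T_y(\mathcal{B})\supset\Psi_y(U_y)$ by part (b) of Proposition \ref{sim}.

By Lemma \ref{local}(c) there are $y_1,\ldots,y_J$ such that the sets $\Psi_{y_j}(U_{y_j})$ cover $K$. For $\theta=(X_j,Y_j,Z_j)_{j\leq J}$ put
$$\phi(\theta):=\sum_{j=1}^JT_{y_j}(X_j,Y_j,Z_j).$$
This is a rational trilinear map of $(X_j)_j$, $(Y_j)_j$ and $(Z_j)_j$, and
$$N(\phi(\theta))\leq\sum_{j=1}^J\Big(\frac{\|X_j\|_2^2+\|Y_j\|_2^2+\|Z_j\|_2^2}{3}\Big)^{3/2}\leq\Big(\frac{\|\theta\|_2^2}{3}\Big)^{3/2}.$$
Every point of $K$ is attained using a single index $j$ and $\|\theta\|_2^2\leq3$. Hence $\phi$ maps the ball of radius $\sqrt3$ onto $K$, and (b) follows from Lemma \ref{real}.
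\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{lp}}]
Every $l_p$ is dominated, and it is definable when $p$ is rational or infinite. Conversely, if $p<\infty$ and $l_p$ is definable, then the function $t\mapsto(1+t^p)^{1/p}-1$ is semialgebraic for $t>0$. It behaves like $t^p/p$ at $0$, so its Puiseux expansion shows that $p$ is rational. The first claim now follows from Theorem \ref{quasi}.

Let $p\in(1,2)$ be rational. Depth three suffices by Theorem \ref{main}. At depth one the set $\{R\leq1\}$ is an ellipsoid, so this depth is impossible. At depth two, \eqref{two} would give real symmetric matrices with
$$\|M_1+tM_2\|_\op=(1+|t|^r)^{1/r},\quad r=p/(p-1)>2.$$
Let $E$ be the span of the eigenvectors of $M_1$ with eigenvalues $\pm1$. For a unit vector $v\in E$, averaging $\|(M_1\pm tM_2)v\|_2^2$ over the sign gives $1+t^2\|M_2v\|_2^2\leq1+o(t^2)$. So $M_2$ vanishes on $E$, and both matrices preserve $E$ and $E^\perp$. On $E^\perp$ the norm of $M_1$ is less than $1$. Hence $\|M_1+tM_2\|_\op=1$ for all small $t$, a contradiction.
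\end{proof}

\begin{remark}
Convexity cannot be dropped from Theorem \ref{main}: no fixed depth induces all $l_p$ with rational $p<1$. Indeed, suppose that a network of depth $L$ maps a ball of parameters onto the unit ball of $l_p$, and restrict $\beta_1$ and $\beta_2$ to a segment in this ball joining preimages of $e_1$ and $e_2$. We obtain two polynomials of degree at most $L$ on $[0,1]$, each of supremum norm $1$, whose product is at most $4^{-1/p}$ in absolute value. By compactness, the supremum norm of such a product is at least some $c_L>0$, so $p$ cannot be arbitrarily small.
\end{remark}

\begin{remark}
The results identify the global minimizers of \eqref{min2}. They give no bound on the width, and they do not assert that gradient descent finds these minimizers. We also do not know whether a bounded depth suffices for all definable dominated norms under plain sharing.
\end{remark}

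\section{Appendix}

The proof of Lemma \ref{local} rests on the following form of resolution of singularities (\cite{Hi}; see also \cite{Ko}, Chapter 3).

\begin{theorem}[Hironaka]\label{hir}
Let $X$ be an integral affine variety over $\Q$ and let $g$ be a nonzero regular function on $X$. There are a smooth variety $Y$ over $\Q$ and a projective birational morphism $Y\to X$ such that the zero set of the pullback of $g$ is a simple normal crossings divisor.
\end{theorem}

We use two further standard facts. The first is the finiteness theorem (\cite{BCR}, Theorem 2.7.2): over a real closed field, a closed semialgebraic set is a finite union of sets of the form $\{g_1\geq0,\ldots,g_r\geq0\}$. The second is the local structure of smooth morphisms (\cite{St}, Tag 00TA): a smooth algebra over a ring $\mathcal{A}$ is, Zariski locally, of the form $\mathcal{A}[v_1,\ldots,v_j]/(f_1,\ldots,f_r)$, where the matrix $(\partial f_i/\partial v_l)_{i,l\leq r}$ is invertible over the quotient.

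\begin{proof}[Proof of Lemma \ref{local}]
\emph{Step 1: a compact algebraic set over $S$.} Apply the finiteness theorem over the real algebraic numbers and transfer the resulting description of $S$ to $\R$. Its coefficients lie in $\Q[\omega]$ for one real algebraic number $\omega$. We treat $\omega$ as a new variable, constrained by its minimal polynomial and by an isolating interval with rational endpoints. We then replace every inequality $g\geq0$ by an equation $g=v^2$ with a new variable $v$. All new variables are bounded, because $S$ is compact. Taking the disjoint union of the pieces, we obtain a reduced affine variety $X$ over $\Q$ and regular functions $x=(x_1,\ldots,x_d)$ on it such that $X(\R)$ is compact and $x(X(\R))=S$.

\emph{Step 2: removing singularities.} Apply Theorem \ref{hir} to each irreducible component of $X$, with $g$ the product of those $x_i$ that do not vanish identically on it. A birational morphism is an isomorphism over a dense open set. So all real points of $X$ lift, except possibly those in a closed subvariety of smaller dimension. We repeat the construction with this subvariety, and so on. The process stops after finitely many rounds. Let $Y$ be the disjoint union of all the smooth varieties obtained. Then $Y(\R)\to X(\R)$ is onto, and $Y(\R)$ is compact because the morphisms are projective. We keep the notation $x$ for the pullback to $Y$. Our family will be indexed by $y\in Y(\R)$.

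\emph{Step 3: local equations.} Fix $y\in Y(\R)$. Let $z_1,\ldots,z_s$ be local equations, over $\Q$, of the components of the normal crossings divisor that pass through $y$. On a Zariski neighborhood of $y$, each $x_i$ is zero or a monomial in $z_1,\ldots,z_s$ times a unit. The differentials of $z_1,\ldots,z_s$ are independent at $y$, so near $y$ these functions define a smooth morphism to affine $s$-space. By the local structure of smooth morphisms, a smaller affine neighborhood of $y$ has the coordinate ring
$$\Q[z_1,\ldots,z_n]/(f_1,\ldots,f_r),$$
over which $D:=(\partial f_i/\partial z_{s+l})_{i,l\leq r}$ is invertible. We may assume that $r\geq1$, by adding a variable together with the equation that sets it to zero.

The set $\mathcal{Z}:=\{z\in\R^n:f(z)=0\}$ is thereby identified with an open neighborhood of $y$ in $Y(\R)$. Let $z_y\in\mathcal{Z}$ correspond to $y$. Its first $s$ coordinates vanish. We represent $x$ by a rational polynomial map on $\R^n$ whose nonzero coordinates are
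\begin{equation}\label{mono}
x_i(z)=z^{\alpha_i}E_i(z),\quad E_i(z_y)\neq0,
\end{equation}
where $z^{\alpha_i}$ involves only $z_1,\ldots,z_s$. Then $x(\mathcal{Z})\subset S$. Let $B(z)$ be the $n\times r$ rational polynomial matrix whose rows $s+1,\ldots,s+r$ represent $D^{-1}$ and whose other rows vanish. The Jacobian matrix $f'$ satisfies $f'(z)B(z)=I$ on $\mathcal{Z}$.

\emph{Step 4: Newton steps and damping.} All estimates below hold for $z$ near $z_y$. Since $f'(z_y)$ is onto, the implicit function theorem gives
\begin{equation}\label{eb}
\dist(z,\mathcal{Z})=O(\|f(z)\|_2).
\end{equation}
In particular, $I-f'(z)B(z)=O(\|f(z)\|_2)$. The rational polynomial map
$$\nu(z):=z-B(z)f(z)$$
fixes the points of $\mathcal{Z}$ and leaves $z_1,\ldots,z_s$ unchanged. By Taylor's formula,
$$f(\nu(z))=\big(I-f'(z)B(z)\big)f(z)+O(\|f(z)\|_2^2)=O(\|f(z)\|_2^2).$$
Choose $j$ with $2^j\gamma\geq2$, and let $\nu^j$ be the $j$-th iterate of $\nu$. By \eqref{eb}, $\nu^j(z)$ is within $O(\|f(z)\|_2^{2^j})$ of $\mathcal{Z}$. As $x(\mathcal{Z})\subset K$, it follows from \eqref{holder} that
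$$N\big(x(\nu^j(z))\big)\leq1+A\|f(z)\|_2^2$$
for some integer $A$. Define
$$\Psi_y(z):=\big(1-A\|f(z)\|_2^2\big)\,x(\nu^j(z)).$$
This is a rational polynomial map that agrees with $x$ on $\mathcal{Z}$. Near $z_y$ it satisfies $N(\Psi_y(z))\leq1-A^2\|f(z)\|_2^4\leq1$, which is the first part of (a).

Property (b) follows from \eqref{mono}, because $\nu$ fixes $z_y$ and does not change $z_1,\ldots,z_s$. It also shows that, near $z_y$, the signs of the coordinates of $\Psi_y$ are determined by the signs of $z_1,\ldots,z_s$. Since $D(z_y)$ is invertible, the implicit function theorem shows that every sign pattern of $z_1,\ldots,z_s$ occurs on $\mathcal{Z}$ arbitrarily close to $z_y$. On $\mathcal{Z}$ the map $\Psi_y$ takes values in $S$, and the second part of (a) follows.

Finally, each set $U_y\cap\mathcal{Z}$ is a neighborhood of $y$ in the compact space $Y(\R)$. Finitely many of these neighborhoods cover $Y(\R)$, and their images under $x$ cover $S$. This proves (c).
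\end{proof}

\end{document}
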